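# The Information Limit for Selecting a Few Signals among Arbitrarily Interdependent Noise Covariates: A Multiple Testing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target depends on a fixed number of signals hidden among $n$ covariates. The other covariates are pseudo-signals, which are related to the signals, and noise covariates. The noise is independent, as a block, of all the other variables, and is otherwise unrestricted. We determine when a pseudo-true model, one with every signal and no noise covariate, can be selected whatever the noise. Given a known bound $n^{o(1)}$ on the number of pseudo-signals, the sharp boundary is where the *shared information* of the target and the signals equals $\ln n$.

We prove this for several models of the non-noise variables. They include IID Gaussian observations with any unknown nonsingular covariance matrix, IID observations where the target and signals have a fixed unknown law with finite mutual information, and Gaussian time series of known law. A weighted multiple testing procedure attains the boundary and controls the familywise error in finite samples. The result is false if the bound on the number of pseudo-signals is relaxed to any positive power of $n$.

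## 1 Introduction

Most theory for high-dimensional variable selection gives sufficient conditions for a particular method. Such conditions do not say whether a failure is due to the method or to the data. This paper answers that question for the selection problem of Chudik, Kapetanios and Pesaran (2018, henceforth CKP).

### 1.1 The variable selection problem

There are $T$ observations on a target $y_t$ and on $n$ covariates. The leading data generating process (DGP) is

$$y_t=a+\sum_{i\in S}\beta_i x_{it}+u_t,\qquad t=1,\dots,T, \tag{1}$$

where the unknown set $S$ contains $k$ **signals**. Our general results do not use linearity.

Give the target the index $0$ and write $S_0=S\cup\{0\}$. The **relevant** set $R$ consists of $S_0$ and $k^*$ **pseudo-signals**. The remaining set $N$ contains the **noise** covariates, which as a block are independent of the relevant variables. A selected set $\hat S$ is a **pseudo-true model** if $S\subseteq\hat S\subseteq R$.

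Two features distinguish this problem from ordinary support recovery. First, a signal can be recognised through its dependence on other signals, even when its own coefficient is negligible. Second, the noise covariates may depend on each other in any way, and so may imitate that dependence many times over.

### 1.2 Earlier approaches

Penalised regressions such as the Lasso (Tibshirani, 1996) treat all covariates at once. The OCMT procedure of CKP tests their net effects one at a time, in stages. Kapetanios, Sarafidis and Ventouri (2026) admit one covariate per stage. These testing procedures charge a multiplicity penalty of order $\ln n$ for each covariate admitted.

Information-theoretic limits have mainly been obtained for independent covariates or for designs of known law. See Wainwright (2009), Jin, Kim and Rao (2011), Aksoylar, Atia and Saligrama (2017), and Scarlett and Cevher (2017). Jin, Zhang and Zhang (2014) obtain optimal Hamming rates by screening small connected sets when the Gram matrix is sparse. Bühlmann et al. (2013) cluster covariates by canonical correlation before estimation.

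The quantity that governs our problem comes from secret key agreement (Csiszár and Narayan, 2004; Chan, 2008). Chan et al. (2016) and Raman and Varshney (2017) use it for clustering.

The closest result is that of Wang and Hu (2026). They show that shared information, compared with $\ln n$, gives the threshold for matching several views of $n$ objects. They also describe what can be recovered below the threshold, as Lee et al. (2025) do for planted subgraphs. In the matching problem distinct objects are independent, so false candidates have product laws and can be counted. No such count is available when the noise is unrestricted.

### 1.3 This paper: the limit and a method that attains it

We show that, to first order, unrestricted noise is no more harmful than independent decoys. Throughout, $k$ is fixed in the asymptotic results.

* **A new method.** Reference-weighted multiple testing (RWMT) can be built on any valid tests of independence. Given an upper bound on $|R|$, it controls the probability of selecting a noise covariate in finite samples (Theorem 1).
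* **The limit.** Suppose that the bound is $n^{o(1)}$ and that the relevant variables follow one of the four models in Proposition 1. RWMT selects a pseudo-true model when the shared information of $S_0$ exceeds $(1+\epsilon)\ln n$. Below $(1-\epsilon)\ln n$ there is a noise design in which every procedure fails. We also identify which signals can still be selected (Theorem 2).
* **Computation.** RWMT takes $n^{O(k)}$ evaluations of a test statistic. Consider IID Gaussian regressions with a fixed signal covariance matrix and $\ln n=o(T)$. There the limit is attained with $n^{2+o(1)}$ evaluations, and OCMT can miss it by an arbitrarily large factor (Section 5).
* **Many pseudo-signals.** In the same Gaussian setting, with one connected cluster of signals and up to $n^\alpha$ relevant covariates, the worst-case boundary becomes $[1+(k-1)\alpha]\ln n$ (Theorem 4).

The main novelty is the weighting scheme and the attainability result that it yields. The lower bounds use a standard truncated second moment argument. Proofs are in the Appendix.

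## 2 Shared Information

For an index set $A$, let $\mathbf x_A$ be the $T\times|A|$ matrix of observations. For disjoint nonempty $A$ and $B$, let $\iota(A;B)$ be the log density of the joint law of $(\mathbf x_A,\mathbf x_B)$ with respect to the product of its two marginals, evaluated at the data. Its mean is the mutual information $I(A;B)$. Both refer to the whole sample.

For a partition $\mathcal P=(B_0,\dots,B_r)$ of a set $F$ into nonempty pieces, write $B_{>j}=B_{j+1}\cup\dots\cup B_r$ and

$$D(\mathcal P)=\sum_{j=0}^{r-1}I(B_j;B_{>j}). \tag{2}$$

This is the Kullback–Leibler divergence of the law of $\mathbf x_F$ from the product of the laws of the pieces. It does not depend on the order of the pieces. Splitting a piece increases $D$ by the divergence of that split.

The **shared information** of $F$ is

$$\mathcal I(F)=\min_{\mathcal P:\ |\mathcal P|\ge2}\ \frac{D(\mathcal P)}{|\mathcal P|-1},\qquad \mathcal I(\{0\})=\infty. \tag{3}$$

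For IID normal observations with covariance matrix $\boldsymbol\Omega$,

$$D(\mathcal P)=\frac T2\ln\frac{\prod_j\det\boldsymbol\Omega_{B_j}}{\det\boldsymbol\Omega_F}.$$

**Example 1 (independent signals).** If the signals are mutually independent, then

$$\mathcal I(S_0)=\min_{\emptyset\ne J\subseteq S}\frac{I(\mathbf x_J;\mathbf y\mid\mathbf x_{S\setminus J})}{|J|},$$

which is the familiar multiple-access expression.

For instance, let the signals be standard Gaussian random walks, let $\beta_i=b$, and let $u_t$ be independent Gaussian white noise with variance $\sigma^2$. A tridiagonal determinant recursion gives the numerator as

$$\frac12\ln\frac{\cosh[(T+\frac12)\phi]}{\cosh(\phi/2)},\qquad 2\sinh(\phi/2)=|b|\sqrt{|J|}/\sigma .$$

If $\ln n=o(T)$, the boundary $\mathcal I(S_0)=\ln n$ lies at $|b|\sim2\sigma\sqrt k\,(\ln n)/T$.

**Example 2 (weak correlations).** Let the target and the signals be IID normal over time, with common pairwise correlation $\varrho\to0$. To first order, $D(\mathcal P)$ is $T\varrho^2/2$ times the number of separated pairs. Hence $\mathcal I(S_0)\sim(k+1)T\varrho^2/4$. The boundary is $T\varrho^2=4\ln n/(k+1)$, whereas a single correlation becomes significant only at $T\varrho^2=2\ln n$.

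## 3 The RWMT Approach

The investigator chooses a bound $M$ on $|R|$, a search size $s$ with $2\le s\le M$, and a level $p\in(0,1)$. For the results on selecting all the signals we take $s\ge k+1$. Put

$$K=M^s,\qquad q=\frac{p}{sM}.$$

A set of at most $M$ elements has at most $K$ nonempty subsets of size at most $s$.

Tests of independence enter through an **evidence function** $e(\mathbf a,\mathbf b)\in[0,\infty)$. It is defined for pairs of matrices with at most $s$ columns in total, and is invariant to the order of the columns in each. Write $e(A,B)=e(\mathbf x_A,\mathbf x_B)$ and $e(A,\emptyset)=1$.

Independently of the data, draw **reference sets** $H_1,\dots,H_{s-1}\subseteq\{1,\dots,n\}$. Each covariate enters each set independently with probability $q$. The procedure assigns a weight to every set of fewer than $s$ covariates, in order of size.

### 3.1 Stage 1

Set $w(\emptyset)=1$ and $w(\{i\})=1/(sn)$ for $i=1,\dots,n$.

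### 3.2 Stage $\ell>1$

For $\ell\le s-1$ and each $B\subseteq\{1,\dots,n\}$ of size $\ell$, compute

$$v(B)=\min_{\emptyset\ne A\subseteq B}e(A,B\setminus A)\,w(B\setminus A), \tag{4}$$

$$d(B)=\sum_{\substack{B'\subseteq H_\ell\cup B,\ |B'|=\ell\\ B'\cap B\ne\emptyset}}v(B'),\qquad\quad w(B)=\frac{q^{\ell-1}}{sn}\,\frac{v(B)}{d(B)}, \tag{5}$$

with $0/0=0$. For $\ell=1$ these formulae reproduce Stage 1.

### 3.3 Final stage

A set $F$ with $0\in F$ and $2\le|F|\le s$ is **accepted** if

$$e(A,F\setminus A)\,w(F\setminus A)\ge K/p\quad\text{for every }A\text{ with }0\in A\subsetneq F. \tag{6}$$

The selected set $\hat S$ consists of all covariates that belong to an accepted set.

### 3.4 Assumptions

**Assumption 1.** $|R|\le M$, and $\mathbf x_N$ is independent of $\mathbf x_R$.

**Assumption 2.** $E\,e(\mathbf x_A,\mathbf b)\le1$ for every nonempty $A\subseteq R$ and every non-random matrix $\mathbf b$ with at most $s-|A|$ columns.

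The next two assumptions are needed only for the asymptotic results. The laws may change with $n$. We fix a set $G$ with $0\in G\subseteq R$ and $|G|\le s$. The leading case is $G=S_0$, but $G$ may also include pseudo-signals that help to locate the signals.

**Assumption 3.** $n,T\to\infty$, $s$ is fixed, $p\to0$, and $\ln(M/p)=o(\ln n)$.

**Assumption 4.** For all disjoint nonempty $A,B\subseteq G$, $I=I(A;B)$ is finite and

(a) $\iota(A;B)=I+o_p(I+\ln n)$;

(b) $\ln e(A,B)\ge I-o_p(I+\ln n)$.

### 3.5 Discussion of the assumptions

Assumption 1 is a joint form of the independence conditions in CKP. Nothing else is asked of the noise covariates. They may have common factors, trends, breaks or infinite moments, and they may be deterministic.

Assumption 2 says that $e$ is an e-value in the sense of Vovk and Wang (2021). Assumption 3 does not link $n$ and $T$. Assumption 4 says that information densities concentrate and that the tests are efficient to first order.

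**Proposition 1.** *Under Assumption 3, each of the following models admits a single evidence function for which Assumptions 2 and 4 hold throughout the model.*

*(i) The rows of $\mathbf x_R$ are IID normal. The mean and the nonsingular covariance matrix are unknown and may vary arbitrarily with $n$.*

*(ii) The rows of $\mathbf x_R$ are exchangeable, with any law. Those of $\mathbf x_G$ are IID normal with unknown parameters, and the smallest eigenvalue of their correlation matrix is bounded away from zero.*

*(iii) The rows of $\mathbf x_R$ are IID with any unknown law. The law of a row of $\mathbf x_G$ does not vary with $n$, and its mutual informations are finite.*

*(iv) $\mathbf x_R$ has one of $n^{o(1)}$ known Lebesgue densities, although the positions of its columns are unknown. Either $\mathbf x_G$ is Gaussian or Assumption 4(a) holds. Serial dependence is unrestricted.*

Case (i) involves no eigenvalue bound and no lower bound on any coefficient. Its evidence function is

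$$e(A,B)=\eta^{|A||B|}\,\Lambda(A,B)^{-(1-\eta)(T-s)/2},\qquad \Lambda(A,B)=\frac{\det\hat{\boldsymbol\Omega}_{A\cup B}}{\det\hat{\boldsymbol\Omega}_A\det\hat{\boldsymbol\Omega}_B}. \tag{7}$$

Here $\hat{\boldsymbol\Omega}$ is the sample covariance matrix, $\eta=1/\ln n$, $n\ge3$ and $T>s$. We set $e=0$ if $\hat{\boldsymbol\Omega}_{A\cup B}$ is singular.

## 4 Theoretical Results

### 4.1 Finite-sample properties

Define the critical value

$$c=\ln n+s\ln(M^4/p).$$

**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold together with probability at least $1-2p$.*

*(a) No noise covariate is selected.*

*(b) Every $F\subseteq R$ with $0\in F$ and $2\le|F|\le s$ is accepted, provided that each ordered partition $(B_0,\dots,B_r)$ of $F$ with $0\in B_0$ and $r\ge1$ satisfies*

$$\sum_{j=0}^{r-1}\ln e(B_j,B_{>j})\ge rc. \tag{8}$$

Thus each piece is charged $\ln n$ once, however many covariates it contains.

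### 4.2 Which covariates can be selected

In the lower bounds, a *design* is a law for the data in which the relevant covariates are placed at random positions. Assumption 1 holds for each placement. A procedure may be randomised and may know the design, but not the placement.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, and fix $0<\epsilon<1$.*

*(a) With probability tending to one, RWMT selects no noise covariate, and selects all the covariates in every $F\subseteq G$ with $0\in F$ and $\mathcal I(F)\ge(1+\epsilon)\ln n$. The convergence is uniform over the covariates outside $G$, subject to Assumptions 1 and 2.*

*(b) There is a set $F^*\subseteq G$ with $0\in F^*$ and $\mathcal I(F^*)\ge(1-\epsilon)\ln n$, and a design with $R=G$ and the given law of $\mathbf x_G$, in which every procedure satisfies*

$$\Pr\big(\hat S\subseteq R\ \text{ and }\ \hat S\not\subseteq F^*\big)\to0 .$$

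### 4.3 Probability of choosing a pseudo-true model

**Corollary 1.** *Suppose that Assumptions 1–4 hold with $G=S_0$.*

*(a) If $\liminf\mathcal I(S_0)/\ln n>1$, RWMT selects a pseudo-true model with probability tending to one, uniformly as in Theorem 2.*

*(b) If $\limsup\mathcal I(S_0)/\ln n<1$, there is a design with the same law of the target and the signals, and no pseudo-signals, in which every procedure selects a pseudo-true model with probability tending to zero.*

### 4.4 Main intuition behind the theoretical results

Consider two strongly correlated signals. If the noise covariates were mutually independent, one could restrict the search to strongly correlated pairs. If they share a factor, all of their roughly $n^2/2$ pairs may qualify. A Bonferroni correction over those pairs costs $2\ln n$.

A member of the true pair has few partners, whereas a member of a large noise cluster has many. In (4), a set has a high score only if no cut separates it cheaply. In (5), that score is divided by the scores of the overlapping competitors. Crowded parts of the noise must therefore share a limited total weight, while a relevant set keeps almost all of its score.

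The reference sets make this argument rigorous. They are sparse enough to miss $R$, so the weights of noise sets can be treated as independent of the relevant data. They are also dense enough to measure crowding at a cost of only $q^{-s}=n^{o(1)}$. A single sum of weighted e-values then bounds both the false selections and the competition faced by relevant sets.

## 5 The Gaussian Linear Model

In this section $G=S_0$ and we add the following condition.

**Assumption 5.** DGP (1) holds. The signals are IID normal over time, with nonsingular covariance matrix $\boldsymbol\Sigma$. The errors are IID normal with variance $\sigma^2>0$, independently of the signals. Also $\ln n=o(T)$.

A **cluster** is a connected component of the graph on $S$ that joins correlated signals. Define

$$\tau^2=\min_{\text{clusters }C}\ T\,\boldsymbol\beta_C'\boldsymbol\Sigma_C\boldsymbol\beta_C/\sigma^2 .$$

### 5.1 Computational demands

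RWMT examines all sets of fewer than $s$ covariates. The following **merging procedure** is faster.

Start with $n+1$ singleton groups. Call two groups *linked* if their union has at most $M$ elements and they contain nonempty subsets $A$ and $B$, respectively, with

$$|A|+|B|\le s,\qquad \min\{e(A,B),e(B,A)\}\ge2nK^2/p. \tag{9}$$

Merge the first linked pair, in a fixed ordering of pairs of sets, and repeat until no pair is linked. Select the covariates in the group of the target.

**Theorem 3.** *Under Assumptions 1–5, the merging procedure uses at most $n^{2+o(1)}$ evaluations of $e$, and selects a noise covariate with probability at most $p$. It selects a pseudo-true model with probability tending to one if, for some fixed $\epsilon>0$, either*

*(a) $\mathcal I(S_0)\ge(1+\epsilon)\frac{k+1}2\ln n$, or*

*(b) $\boldsymbol\Sigma$ does not vary with $n$ and $\tau^2\ge2(1+\epsilon)\ln n$.*

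*If $\tau^2\le2(1-\epsilon)\ln n$, the conclusion of Corollary 1(b) holds. Hence (b) is sharp.*

### 5.2 OCMT versus the limit

Take $k=2$ and $k^*=0$, with unit variances, a fixed correlation $\rho\in(0,1)$, and $\boldsymbol\beta=(b,-b)'$. By Theorem 3 the boundary is

$$Tb^2/\sigma^2=\ln n/(1-\rho).$$

The net effects are $\pm b(1-\rho)$, and the OCMT critical value is asymptotically $\sqrt{2\delta\ln n}$. With $\delta\ge1$, neither signal passes the first stage below the boundary

$$Tb^2/\sigma^2=2\ln n/(1-\rho)^2 .$$

The ratio of the two boundaries is $2/(1-\rho)$. It equals ten at $\rho=0.8$ and is unbounded as $\rho\to1$.

**Remark (exact recovery).** Suppose that the relevant covariates are bounded in number, IID normal with a fixed nonsingular covariance matrix, and independent of the errors. There are then boundedly many pseudo-true models, and each is a correctly specified regression. After selection, drop the covariates whose $t$-ratios in the final regression are below $c_T$ in absolute value. Under Theorem 3(b), this recovers $S$ with probability tending to one whenever $c_T\to\infty$ and $\sqrt T\min_{i\in S}|\beta_i|/(\sigma c_T)\to\infty$. Individual coefficients therefore need only be detectable in the classical, low-dimensional sense.

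### 5.3 Many pseudo-signals

**Theorem 4.** *Suppose that Assumption 5 holds, the rows of $\mathbf x_R$ are IID normal with nonsingular covariance matrix, and $\mathbf x_N$ is independent of $\mathbf x_R$. Let $\boldsymbol\Sigma$ be fixed, with a single cluster. Let $k+k^*\le n^\alpha$, where $k\ge2$ and $\alpha\in(0,1)$ are fixed and known. Put $\gamma_\alpha=[1+(k-1)\alpha]\ln n$ and fix $0<\epsilon<1$.*

*(a) If $\mathcal I(S_0)\ge(1+\epsilon)\gamma_\alpha$, a pseudo-true model can be selected with probability tending to one, whatever the noise.*

*(b) There is a design satisfying these conditions, with $\mathcal I(S_0)=(1-\epsilon)\gamma_\alpha$ for large $n$, in which every procedure selects a pseudo-true model with probability tending to zero.*

Part (b) shows that $M=n^{o(1)}$ cannot be replaced by any positive power of $n$ in Corollary 1. As $\alpha$ rises from zero to one, the charge rises from one $\ln n$ for the cluster to one $\ln n$ for each signal.

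## 6 Conclusion

With a fixed number of signals and $n^{o(1)}$ pseudo-signals, shared information decides whether a pseudo-true model can be selected against all noise designs in the models of Proposition 1. Dependence among the noise covariates costs nothing to first order, whereas a polynomial number of pseudo-signals can raise the boundary.

The results have limits. Proposition 1 does not cover the full martingale difference class of CKP, and for $k^*=n^\alpha$ we have found the boundary only in the setting of Theorem 4. The second term of the critical value $c$ has not been optimised and is large at conventional sample sizes, so we make no claim about small-sample power. It also remains open whether the general limit can be attained in time $n^{O(1)}$ with an exponent that does not depend on $k$.

## Appendix: Lemmas and Proofs

### A.1 Two lemmas

For $B\subseteq N$, let $\tilde v(B)$ and $\tilde w(B)$ be defined by (4)–(5) with $H_\ell\cap N$ in place of $H_\ell$. They depend only on $\mathbf x_N$ and the reference sets.

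**Lemma 1.** *For every value of $\mathbf x_N$,*

$$E\Big[\sum_{B\subseteq N,\ 1\le|B|\le s-1}\tilde w(B)\ \Big|\ \mathbf x_N\Big]\le1 .$$

*Proof.* Fix $\ell$ and condition on $\mathbf x_N$ and $H_1,\dots,H_{\ell-1}$. This fixes $\tilde v$ on the $\ell$-subsets of $N$. For $W\subseteq N$ and an $\ell$-subset $B$ of $W$, put

$$\varphi(B,W)=\tilde v(B)\Big/\sum_{B'\subseteq W,\ |B'|=\ell,\ B'\cap B\ne\emptyset}\tilde v(B').$$

All the sets with a given smallest element meet each other, so their values of $\varphi$ sum to at most one. Hence $\sum_{B\subseteq W}\varphi(B,W)\le|W|$.

Let $H=H_\ell\cap N$. The law of $H\cup B$ is the conditional law of $H$ given $B\subseteq H$, an event of probability $q^\ell$. A double count, in the manner of Clarkson and Shor (1989), gives

$$\sum_{B}E\,\varphi(B,H\cup B)=q^{-\ell}\,E\sum_{B\subseteq H}\varphi(B,H)\le q^{-\ell}E|H|\le q^{1-\ell}n .$$

By (5), the sets of size $\ell$ contribute at most $1/s$. Sum over $\ell$. ∎

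The second lemma concerns a planted model. Let $(\xi_0,\dots,\xi_r)$ have a law that is absolutely continuous with respect to the product of its marginals. For $U\subseteq\{1,\dots,r\}$, let $\iota_U$ be the log density of the law of $(\xi_0,(\xi_j)_{j\in U})$ with respect to the product of its $|U|+1$ marginals.

There are $r$ finite lists of slots, and a random vector $J=(J_1,\dots,J_r)$ independent of the $\xi_j$. Slot $J_j$ of list $j$ holds $\xi_j$. Every other slot of that list holds an independent draw from the law of $\xi_j$. One observes $\xi_0$ and the contents of all slots, and wishes to estimate a label $g(J)$. With $J'$ an independent copy of $J$, put

$$\pi_U=\Pr\big[g(J)=g(J'),\ \{j:J_j=J'_j\}=U\big].$$

**Lemma 2.** *For any numbers $\lambda_U$ with $\lambda_\emptyset=0$, every estimator $\hat g$, possibly randomised, satisfies*

$$\Pr[\hat g=g(J)]\le\sum_{U\ne\emptyset}\Pr(\iota_U>\lambda_U)+\Big(\sum_U\pi_U\exp\lambda_U\Big)^{1/2}.$$

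*Proof.* Let $E_0$ refer to the law under which $\xi_0$ and all slots are independent. Given $J=a$, the likelihood ratio with respect to that law is $\exp\iota_{\{1,\dots,r\}}$, evaluated at $\xi_0$ and the slots $a$. Let $Z_a$ be this ratio multiplied by the indicator that $\iota_U\le\lambda_U$ at those slots for every $U$.

Suppose that $a$ and $a'$ agree exactly on $U$. Under $E_0$, condition on $\xi_0$ and the shared slots. Then $Z_a$ and $Z_{a'}$ are independent, and each has conditional mean at most $\exp(\iota_U)1\{\iota_U\le\lambda_U\}$. Since $E_0\exp\iota_U=1$, it follows that $E_0Z_aZ_{a'}\le\exp\lambda_U$.

Put $W_h=\sum_{a:\,g(a)=h}\Pr(J=a)Z_a$. Then

$$\Pr[\hat g=g(J)]\le\sum_{U\ne\emptyset}\Pr(\iota_U>\lambda_U)+E_0W_{\hat g},$$

and $(E_0W_{\hat g})^2\le\sum_hE_0W_h^2\le\sum_U\pi_U\exp\lambda_U$. ∎

### A.2 Proof of Theorem 1

Let

$$\Xi=\sum e(A,C)\,\tilde w(C),$$

where the sum is over nonempty $A\subseteq R$ and nonempty $C\subseteq N$ with $|A|+|C|\le s$. Condition on $\mathbf x_N$ and the reference sets, and apply Assumptions 1 and 2. Lemma 1 then gives $E\,\Xi\le K$.

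The probability that some $H_\ell$ meets $R$ is at most $sMq=p$. By Markov's inequality, the event

$$\{\text{no }H_\ell\text{ meets }R\}\cap\{\Xi<K/p\}$$

therefore has probability at least $1-2p$. We work on this event. By induction on size, $w=\tilde w$ on the subsets of $N$.

*(a)* Suppose that $0\in F$ and $F$ meets $N$. Take $A=F\cap R$ and $C=F\cap N$. Then $e(A,C)w(C)\le\Xi<K/p$, so (6) fails.

*(b)* Let $B\subseteq R\setminus\{0\}$ have size $\ell$, with $1\le\ell\le s-1$. Taking $A=B$ in (4) shows that $v(B)\le1$. Every other set $B'$ in the sum $d(B)$ splits into nonempty parts $A=B'\cap B\subseteq R$ and $C=B'\setminus B\subseteq N$. By (4), $v(B')\le e(A,C)w(C)$. Different sets $B'$ give different pairs $(A,C)$, so

$$d(B)\le1+\Xi\le2K/p .$$

Consequently

$$w(B)\ge v(B)/L,\qquad L=\frac{2snK}{p\,q^{s-2}}. \tag{10}$$

Since $2\le s\le M$,

$$LK/p=2s^{s-1}nM^{3s-2}p^{-s}\le\exp c. \tag{11}$$

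Now take any $B_0$ with $0\in B_0\subsetneq F$. Apply (10) to $F\setminus B_0$, and let $B_1$ attain the minimum in (4). Apply (10) again to what remains, and continue until nothing is left. This produces an ordered partition $(B_0,\dots,B_r)$ of $F$ with $r\ge1$ and

$$e(B_0,F\setminus B_0)\,w(F\setminus B_0)\ge L^{-r}\prod_{j=0}^{r-1}e(B_j,B_{>j}).$$

By (8) and (11), the right side is at least $(K/p)^r\ge K/p$. Thus (6) holds. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*(a)* Let $\mathcal I(F)\ge(1+\epsilon)\ln n$, and let $\mathcal P$ be an ordered partition of $F$ into $r+1\ge2$ pieces. Then $D(\mathcal P)\ge r(1+\epsilon)\ln n$. By (2) and Assumption 4(b), the left side of (8) is at least $[1-o_p(1)]D(\mathcal P)$. By Assumption 3, $c=[1+o(1)]\ln n$.

There are boundedly many pairs $(F,\mathcal P)$, so (8) holds for all of them with probability tending to one. This event involves only $\mathbf x_G$. Theorem 1 gives the result and its uniformity.

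*(b)* Put $\gamma=(1-\epsilon)\ln n$. Choose a partition $(B_0,\dots,B_r)$ of $G$, possibly the trivial one, that maximises $\gamma|\mathcal P|-D(\mathcal P)$. Label it so that $0\in B_0$, and set $F^*=B_0$.

Splitting $B_0$ cannot increase the objective, so $\mathcal I(B_0)\ge\gamma$. If $r=0$ there is nothing more to prove. Otherwise put $\xi_j=\mathbf x_{B_j}$. Merging $B_0$ with the pieces $B_j$, $j\in U$, cannot increase the objective either, so

$$E\,\iota_U\le|U|\gamma. \tag{12}$$

Use the planted model with $\lfloor n/s\rfloor$ slots in each list and $J$ uniform. This requires at most $n$ covariates. Fill any remaining columns with independent standard normal entries. For each value of $J$, Assumption 1 holds with $R=G$.

Take $\lambda_U=|U|(1-\epsilon/2)\ln n$. By the chain rule, $\iota_U$ is a sum of $|U|$ terms of the form $\iota(A;B)$. Assumption 4(a) and (12) give $\Pr(\iota_U>\lambda_U)\to0$.

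Fix $j\ge1$ and let $g(J)=J_j$. Then $\pi_\emptyset=0$, and for $U\ne\emptyset$,

$$\pi_U\exp\lambda_U\le\big(n^{1-\epsilon/2}/\lfloor n/s\rfloor\big)^{|U|}\to0 .$$

By Lemma 2, every estimator of $J_j$ succeeds with probability tending to zero.

A selection that contains no noise and meets $B_j$ meets exactly one slot of list $j$, namely $J_j$. Such a selection therefore occurs with probability tending to zero. Sum over $j$. ∎

For Corollary 1(a), take $F=S_0$ in Theorem 2(a). For Corollary 1(b), choose $\epsilon$ with $\mathcal I(S_0)<(1-\epsilon)\ln n$ for large $n$. Then $F^*\ne S_0$, so every pseudo-true model contains a covariate outside $F^*$. ∎

### A.4 Proof of Proposition 1

*Gaussian information densities.* Let $\mathbf x_A$ and $\mathbf x_B$ be jointly Gaussian, with canonical correlations $\rho_j<1$ when regarded as two long vectors. In canonical coordinates,

$$\iota(A;B)=I(A;B)+\tfrac12\sum_j\rho_j(U_j^2-V_j^2),$$

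where the $U_j$ and $V_j$ are independent standard normal variables. The variance is

$$\sum_j\rho_j^2\le-\sum_j\ln(1-\rho_j^2)=2I(A;B).$$

This proves Assumption 4(a) in all the Gaussian cases.

*(i)* Let $|A|=a$, and let $\mathbf b$ have $b$ columns. If $\mathbf b$ is rank deficient after centring, then $e=0$. Otherwise $\Lambda$ is distributed as a product of independent $\mathrm{Beta}(\alpha_i,b/2)$ variables with $\alpha_i=(T-b-i)/2$, $i=1,\dots,a$ (Anderson, 2003, Section 8.4).

Put $h=(1-\eta)(T-s)/2$, so that $\alpha_i-h\ge\eta\alpha_i$. Raising the second beta parameter from $b/2$ to $b$ increases negative moments. Therefore

$$E\Lambda^{-h}\le\prod_{i=1}^a\prod_{j=0}^{b-1}\frac{\alpha_i+j}{\alpha_i-h+j}\le\eta^{-ab},$$

which is Assumption 2 for (7).

Next, $-\frac T2\ln\Lambda$ is the maximised normal log-likelihood of $\mathbf x_{A\cup B}$ minus those of $\mathbf x_A$ and $\mathbf x_B$. Each maximised log-likelihood exceeds the true log density by an amount whose law is free of the parameters, by affine invariance. That amount is $O_p(1)$ by Wilks' theorem. Hence

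$$\ln e(A,B)=[1-o(1)][\iota(A;B)+O_p(1)]-O(\ln\ln n),$$

and Assumption 4(b) follows.

*(ii)* Let $e$ be (7), and let $\bar e(\mathbf a,\mathbf b)$ be its average over all permutations of the rows of $\mathbf a$. Use $e/\bar e$ as the evidence function, with $0/0=0$. Its average over these permutations is at most one, so exchangeability gives Assumption 2. By (i), it remains to show that $\bar e(A,B)=O_p(1)$ for disjoint $A,B\subseteq G$.

Let $E_0$ refer to the product of the laws of $\mathbf x_A$ and $\mathbf x_B$. Let $Z$ be the average of $\exp\iota(A;B)$ over the row permutations of $\mathbf x_A$. Since $\bar e$ is invariant to these permutations and $E_0\bar e\le1$,

$$\Pr(\bar e\ge t)=E_0[Z\,1\{\bar e\ge t\}]\le(E_0Z^2/t)^{1/2}.$$

We bound $E_0Z^2$ as in the broken sample problem (Bai and Hsing, 2005). By Mehler's formula, the one-period density ratio equals $\sum_{j\ge0}\mu_j\phi_j\psi_j$, where $\{\phi_j\}$ and $\{\psi_j\}$ are orthonormal under the two marginals. Here $\mu_0=1$, and the other $\mu_j$ are the nonconstant monomials in the one-period canonical correlations. Those correlations are bounded away from one, so $\prod_{j\ge1}(1-\mu_j^2)^{-1}$ is bounded.

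Expand the product over the $T$ periods. The symmetrised version of $\phi_{j_1}\otimes\dots\otimes\phi_{j_T}$ has squared norm equal to the reciprocal of the number of distinct rearrangements of $(j_1,\dots,j_T)$. Hence

$$E_0Z^2=\sum_{j_1\le\dots\le j_T}\mu_{j_1}^2\cdots\mu_{j_T}^2\le\prod_{j\ge1}(1-\mu_j^2)^{-1}=O(1).$$

*(iii)* Discretise each observation using a nested sequence of finite partitions of the line that generates the Borel sets. Let the number of cells $\kappa$ grow so slowly that $\kappa^s\ln(T+1)=o(T)$. Let $\hat I$ be the mutual information of the empirical law of the discretised rows, and put

$$e=\tfrac12+\tfrac12(T+1)^{-\kappa^s}\exp(T\hat I).$$

We use the method of types (Csiszár and Körner, 2011). In terms of the discretised rows,

$$\exp(T\hat I)=\frac{\prod_t\hat P(a_t\mid b_t)}{\prod_t\hat P(a_t)}.$$

The denominator is at least the true probability of $(a_1,\dots,a_T)$. For fixed $\mathbf b$, the numerator is the probability of that sequence under one of at most $(T+1)^{\kappa^s}$ laws. Summing over sequences gives Assumption 2.

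Let $I_1$ be the one-period mutual information. For large $T$, $\hat I$ is at least the empirical mutual information on any fixed coarser partition. The latter converges to its population value, and these values increase to $I_1$. Hence $\ln e\ge TI_1-o_p(T)$. The law of large numbers gives $\iota=TI_1+o_p(T)$. This proves Assumption 4 if $I_1>0$. If $I_1=0$, then $\iota=0$ and $e\ge1/2$, which also suffices.

*(iv)* Let $\mathcal L_\ell$ list the marginal densities of all ordered $\ell$-tuples of columns under all the candidate laws. For $\ell\le s$ these lists have at most $Q=n^{o(1)}$ members. For matrices with $a$ and $b$ columns, put

$$e(\mathbf a,\mathbf b)=\frac{\sum_{f\in\mathcal L_{a+b}}f(\mathbf a\mid\mathbf b)}{Q\sum_{f\in\mathcal L_a}f(\mathbf a)},$$

with undefined ratios set to zero.

The sum in the denominator is at least the true density of $\mathbf x_A$. Each term in the numerator integrates over $\mathbf a$ to at most one. This gives Assumption 2.

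For $A,B\subseteq G$, the numerator is at least the true conditional density. The ratio of $\sum_f f(\mathbf x_A)$ to the true density of $\mathbf x_A$ has mean at most $Q$. Hence $\ln e(A,B)\ge\iota(A;B)-2\ln Q-O_p(1)$, which gives Assumption 4(b). ∎

### A.5 Proof of Theorem 3

*Cost.* At most $2n+1$ groups are ever formed. Each pair of groups is examined once, using at most $2K^2$ evaluations. The total is at most $n^{2+o(1)}$.

*Error control.* Run the procedure on $N$ alone. It forms at most $2n$ groups, which contain at most $2nK$ nonempty subsets of size at most $s$. This family depends only on $\mathbf x_N$.

In the full run, consider the steps before the first merger of a relevant group with a noise group. Each merger of two noise groups joins the first linked pair among the current noise groups. These mergers therefore follow the run on $N$ alone. A first mixed merger requires $e(A,C)\ge2nK^2/p$ for some $A\subseteq R$ and some $C$ in the family above. By Assumptions 1 and 2 and Markov's inequality, this has probability at most $p$.

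*The final groups.* Fix $0<\zeta<\epsilon$. With probability tending to one there is no mixed merger, and (9) holds for all disjoint $A,B\subseteq S_0$ with $I(A;B)\ge(1+\zeta)\ln n$. The size restriction never blocks a merger within $R$. Hence, on this event,

$$I(A;B)<(1+\zeta)\ln n\quad\text{whenever }A,B\subseteq S_0\text{ lie in two different final groups.} \tag{13}$$

*(a)* Suppose that the final groups cut $S_0$ into a partition $\mathcal P$ with $m\ge2$ pieces. Transform each piece to have identity covariance matrix. The joint covariance matrix becomes $\mathbf I+\mathbf E$, where $\mathbf E$ has zero diagonal blocks. By (13), each off-diagonal block satisfies

$$\|\mathbf E_{ij}\|_F^2\le2(1+\zeta)(\ln n)/T\to0 .$$

Since $\operatorname{tr}\mathbf E=0$,

$$D(\mathcal P)=-\frac T2\ln\det(\mathbf I+\mathbf E)\le[1+o(1)]\frac T4\|\mathbf E\|_F^2\le[1+o(1)]\binom m2(1+\zeta)\ln n .$$

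Dividing by $m-1$ and using $m\le k+1$ contradicts (a) for large $n$.

*(b)* Two correlated signals have mutual information of order $T$. By (13), each cluster lies within one final group. Let $A$ be the part of $S_0$ in the group of the target, and suppose that the collection $\mathcal J$ of clusters outside $A$ is nonempty.

Put $z_C=\boldsymbol\beta_C'\boldsymbol\Sigma_C\boldsymbol\beta_C/\sigma^2$, and take $C\in\mathcal J$ with the largest $z_C$. Distinct clusters are independent, so

$$I(A;C)=-\frac T2\ln\Big(1-\frac{z_C}{1+\sum_{C'\in\mathcal J}z_{C'}}\Big)\ge\frac T2\,\frac{z_C}{1+kz_C}\ge[1+\epsilon-o(1)]\ln n .$$

The last step uses monotonicity in $z_C$, the bound $z_C\ge2(1+\epsilon)(\ln n)/T$, and $\ln n=o(T)$. This contradicts (13).

*Sharpness.* For the cluster $C$ that attains $\tau^2$,

$$\mathcal I(S_0)\le I(C;S_0\setminus C)=\tfrac T2\ln(1+z_C)\le\tau^2/2 .$$

Corollary 1(b) therefore applies. ∎

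### A.6 Proof of Theorem 4

*(a)* Use the symmetric evidence function (7) with $s=k+1$. The proof of Proposition 1(i) did not use any bound on $|R|$. Join covariates $i$ and $j$ when $e(\{i\},\{j\})\ge n^3$. With probability at least $1-1/n$, no edge joins $R$ to $N$. With probability tending to one, the signals lie in one component.

Select every $k$-set $B$ that lies in a component of size at most $n^\alpha$ and satisfies

$$e(\{0\},B)\ge n^{1+(k-1)\alpha}\ln n .$$

The graph on $N$ alone determines at most $n^{1+(k-1)\alpha}$ candidate noise sets. The probability that any of them passes is at most $1/\ln n$. The set $S$ passes with probability tending to one, because $I(\{0\};S)\ge\mathcal I(S_0)$.

*(b)* Let $m=\lfloor n^\alpha/k\rfloor$ and $n'=\lfloor n/(km)\rfloor$. Form $n'$ groups, each with $m$ covariates of each of $k$ types. A covariate of type $j$ in group $h$ equals $\omega_jf_{ht}+z_t$, with its own series $z_t$ and with $(\omega_1,\dots,\omega_k)=(1,\dots,1,1-k)$. All factors, all the series $z_t$, the errors and any leftover columns are independent standard normal white noise.

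Choose a group uniformly, and within it choose one signal of each type uniformly. The rest of that group are the pseudo-signals. Give every signal the coefficient $b$. The loadings sum to zero, so

$$y_t=b\sum_{j=1}^kz_{jt}+u_t,$$

where $z_{jt}$ belongs to the signal of type $j$.

Every partition that separates two signals has divergence at least a constant multiple of $T$. Choose $b$ so that $\frac T2\ln(1+kb^2)=(1-\epsilon)\gamma_\alpha$. For large $n$, the minimum in (3) is then attained at $(\{0\},S)$ and equals this value.

Reveal the factors, which are independent of the target, the series $z_t$ and the placement. Apply Lemma 2 with $\xi_0=\mathbf y$ and $\xi_j=\mathbf z_j$. List $j$ holds the series $z_t$ of all covariates of type $j$, and $g(J)$ is the chosen group. For $|U|=\ell\ge1$, concavity of the logarithm gives

$$E\,\iota_U=\frac T2\ln\frac{1+kb^2}{1+(k-\ell)b^2}\le\frac\ell k(1-\epsilon)\gamma_\alpha\le(1-\epsilon)[1+(\ell-1)\alpha]\ln n .$$

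Also $\pi_U\le1/(n'm^\ell)=O(n^{-1-(\ell-1)\alpha})$ and $\pi_\emptyset\le1/n'\to0$. Take $\lambda_U=(1-\epsilon/2)[1+(\ell-1)\alpha]\ln n$. By the Gaussian variance bound in Section A.4, $\Pr(\iota_U>\lambda_U)\to0$, so the bound in Lemma 2 tends to zero. A pseudo-true model identifies the chosen group, and the result follows. ∎
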